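# Is Ranking Camouflage a Property of Binary Feedback or of the Logistic Link?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under logistic responses, every finite protocol of linked binary comparisons misses some ranking disagreement: a population with reversals can have exactly the response law of a population with one ranking. Does this limit come from binary feedback or from the response curve? We show that it depends on the curve. Under the Laplace link, four comparisons per evaluator certify every disagreement among evaluators who each distinguish at least three utility levels, for any number of stimuli and any distribution of decisiveness. No link achieves this with three comparisons. Along a family running from Laplace ($\theta=0$) to logistic ($\theta=1$), five comparisons suffice at every $\theta<1$, and the minimax detection boundary for $K$ evaluators has order $\{(1-\theta)^2K\}^{-1/8}$. On three stimuli, we classify the links with a meromorphic positive half that allow certification of every disagreeing population with a density. A determinant certificate handles unknown, evaluator-specific links from a dense class, apart from the internal order of the two ends of the ranking.

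## 1 Introduction

A single reward model is easier to justify when evaluators agree on the order of the items. Testing this agreement is hard because each evaluator supplies only a few noisy answers. Anonymous (2026) proves that keeping those answers linked is not enough. In the logistic model, every finite protocol admits a population with ranking reversals whose joint responses are reproduced by one ranking and varying decisiveness. That paper names the phenomenon *Temperature Camouflage*. Its argument holds the logistic curve fixed. Would evaluators with a different noise distribution be equally hard to tell apart?

Three stimuli $A,B,C$ show why they might not be. In the logistic model, the odds for $A$ over $C$ are the product of the odds for $A$ over $B$ and for $B$ over $C$. This identity holds in every order, so it says nothing about the ranking. Under Laplace noise, the quantity that multiplies is twice the probability of an upset, and it multiplies *only along the evaluator's own order*.

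Our first result turns this observation into a population certificate. We give a polynomial of degree four in an evaluator's response probabilities that is always nonnegative and vanishes on a prescribed ranking. It is positive at every other utility vector with at least three distinct values. Dissenters therefore cannot cancel in its population mean, which four linked answers estimate without bias. Four is the smallest session length with this guarantee under any link.

Our second result measures how camouflage returns as the link approaches the logistic curve. We obtain matching detection bounds in both the number of evaluators and the link parameter.

Our third result describes which links behave in this way. Every analytic link admits camouflage, whereas a dense class of links defeats it. We give an exact three-stimulus classification for links with a meromorphic positive half, and then a certificate for links that are unknown and vary between evaluators.

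## 2 Setup and Response Links

A *link* is an odd, continuously differentiable function $\phi:\mathbb R\to(-1,1)$ with $\phi'>0$. An evaluator has utilities $V\in\mathbb R^N$, where $N\ge3$. The signed answer $D_{ij}\in\{-1,1\}$ to a comparison of $i$ with $j$ satisfies

$$\mathbb E[D_{ij}\mid V]=m_{ij}(V):=\phi(V_i-V_j). \tag{1}$$

Answers, including repeats, are conditionally independent. Evaluators are fresh and iid, and a *population* is a law of $V$. Until Section 6, the link is common and known. The scale of $V$, which represents decisiveness, is unrestricted.

Let $\mathfrak B_\ell$ be the library of all bundles of at most $\ell$ comparisons. A cell of a bundle has probability $\mathbb E\prod_t\{(1+d_tm_{e_t}(V))/2\}$. Observing $\mathfrak B_\ell$ is thus equivalent to observing all moments of $m(V)=(m_{ij}(V))$ of degree at most $\ell$. These moments also determine the law of any adaptive session of length at most $\ell$.

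We use the null hypothesis of Anonymous (2026):

$$\mathcal C_\pi=\{v:v_{\pi(1)}\ge\dots\ge v_{\pi(N)}\},\qquad H_0^{\rm ord}=\{F:F(\mathcal C_\pi)=1\text{ for some }\pi\}.$$

A population outside $H_0^{\rm ord}$ is *disagreeing*. A library *certifies* it if no null population has the same bundle laws. A population is *three-level* if $V$ almost surely has at least three distinct coordinates, and *diffuse* if it has a Lebesgue density. Diffuse populations, and more generally populations without ties, are three-level. Neither condition is imposed on the null.

The running family of links is

$$\phi_\theta(t)=\operatorname{sgn}(t)\,\frac{1-e^{-|t|}}{1+\theta e^{-|t|}},\qquad 0\le\theta\le1. \tag{2}$$

The endpoint $\phi_1(t)=\tanh(t/2)$ is logistic. The endpoint $\phi_0$ is the Laplace link, which arises from independent exponential noise on the items (Dawkins, 1969; Yellott, 1977).

## 3 A Four-Comparison Certificate

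**A composition rule that depends on the order.** For an ordered triple $(i,j,k)$, write

$$x=v_i-v_j,\qquad y=v_j-v_k,\qquad (X,Y,Z)=(\phi(x),\phi(y),\phi(x+y)).$$

Under $\phi_\theta$, the residual

$$R_\theta=X+Y-Z-(1-\theta)XY-\theta XYZ \tag{3}$$

vanishes when $v_i\ge v_j\ge v_k$. For $\theta<1$, it is positive when $j$ is strictly best or strictly worst, and negative when the triple is strictly reversed. The factor $-XY$ has the same signs on those orders. Define

$$W_\pi(v)=\sum_{(i,j,k)}(-XY R_\theta),\qquad g_\pi(v)=\max_{(i,j,k)}\ \min(|x|,|y|)\,\mathbf 1\{\min(x,y)<0\}, \tag{4}$$

where $(i,j,k)$ ranges over triples listed in the order $\pi$. The quantity $g_\pi$ measures dissent from $\pi$. It is large when some triple contains a reversed step and neither of its two steps is close to a tie.

**Theorem 3.1 (Certification with fixed session length).** *Let the link be $\phi_\theta$ with $0\le\theta<1$. Then $W_\pi$ is nonnegative and vanishes on $\mathcal C_\pi$. If $\max_iv_i-\min_iv_i\le L$, then*

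$$W_\pi(v)\ge(1-\theta)(e^{-L}/2)^4\,g_\pi(v)^4. \tag{5}$$

*A three-level population is disagreeing if and only if $\min_\pi\mathbb EW_\pi(V)>0$. Hence $\mathfrak B_5$ certifies every three-level disagreeing population. Under the Laplace link, $\mathfrak B_4$ does so.*

For the Laplace link, put $e=(i,j)$, $f=(j,k)$ and $h=(i,k)$, and mark repeats by primes. One triple contributes

$$\mathbb E[D_eD_fD_h]+\mathbb E[D_eD_{e'}D_fD_{f'}-D_eD_{e'}D_f-D_eD_fD_{f'}].$$

Some evaluators answer the triangle, and others answer two of its edges twice.

**Theorem 3.2 (Three comparisons never suffice).** *For every link and every $N\ge3$, some three-level disagreeing population is not certified by $\mathfrak B_3$. When $N=3$, it can be taken to be diffuse.*

By duality, a successful three-comparison library would require a nonnegative cubic vanishing on an ordering cone. Unless the link is analytic, this cubic must be singular along two intersecting lines, and we show that it is then zero. Appendices A.1–A.3 prove both theorems.

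**Implication and scope.** The session length is independent of the number of stimuli, the fraction of dissenters, and the size of their reversals. The three-level condition cannot be dropped under any link. If evaluators only split the items into two fixed indifference classes, the model has one free comparison probability, and a small reversed fraction is always hidden (Appendix A.1).

## 4 The Cost of Approaching the Logistic Link

Exact certification fails abruptly at $\theta=1$, but its sampling cost diverges gradually. We use two separation measures:

$$\gamma_4(Q)=\min_\pi\{\mathbb E_Qg_\pi(V)^4\}^{1/4},\qquad \gamma_2(Q)=\min_{\{j,j'\}=\{1,2\}}\{\mathbb E_Q(V_j-V_{j'})_+^2\}^{1/2}.$$

Let $\mathcal Q_L$ contain the populations with $\max_iV_i-\min_iV_i\le L$ almost surely.

**Theorem 4.1 (Minimax boundary, uniformly in the link).** *Fix $N,\ell$, $L>0$, and $\alpha,\beta>0$ with $\alpha+\beta<1$. Each of $K$ evaluators answers at most $\ell$ comparisons, which may be chosen adaptively. Consider either setting:*

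*(a) $p=4$, the alternatives lie in $\mathcal Q_L$, and $\ell\ge5$ (or $\ell\ge4$ if $\theta=0$).*

*(b) $p=2$, $N=3$, the alternatives lie in $\mathcal Q_L$ and satisfy $V_3\le\min(V_1,V_2)$ almost surely, and $\ell\ge3$.*

*There are constants $c,C>0$, independent of $K\ge1$ and $\theta\in[0,1)$, with the following property. Put*

$$\varepsilon_{K,\theta}=\{(1-\theta)^2K\}^{-1/(2p)}. \tag{6}$$

*Some level-$\alpha$ test of $H_0^{\rm ord}$ has power at least $1-\beta$ at every alternative with $\gamma_p\ge C\varepsilon_{K,\theta}$. No level-$\alpha$ test has that power at every alternative with $\gamma_p\ge c\min(1,\varepsilon_{K,\theta})$.*

The two exponents have a common source. A reversal of size $\varepsilon$ creates a residual of order $(1-\theta)\varepsilon^2$. When everyone ranks item 3 last, the residuals have one sign, and a triangle without repeats detects their mean. In general, three types of dissenter can cancel the residual and its first moments. This removes two more powers of $\varepsilon$ from every observable cell. Appendix A.4 gives the construction.

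**Implication and scope.** Anonymous (2026) obtains the scale $K^{-1/4}$ for a symmetric benchmark within a quadratic band around a tie. For fixed $\theta<1$, part (b) gives that scale over all bounded populations with a common last item, without symmetry or a near-tie condition. Part (a) shows that no longer fixed session improves the order achieved by Theorem 3.1. The null is unrestricted in both parts.

## 5 Which Links Break Camouflage

The second derivative of $\phi_\theta$ jumps at zero when $\theta<1$. Some failure of analyticity is necessary.

**Proposition 5.1 (Analytic links).** *If $\phi$ is real analytic, then for every $N$ and $\ell$, some diffuse disagreeing population is not certified by $\mathfrak B_\ell$.*

This covers the probit and Student links. Non-analyticity alone is not sufficient, as the next result shows.

**Theorem 5.2 (Three-stimulus classification).** *Suppose $\phi$ agrees on $[0,\infty)$ with a function $f$ meromorphic on $\mathbb C$. For $N=3$, some finite library certifies every diffuse disagreeing population if and only if both conditions hold:*

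*(i) $f(t)$ is a rational function of $t$, or of $e^{-ct}$ for some $c>0$.*

*(ii) No translate $f(\cdot+a)$, $a\in\mathbb C$, is odd.*

*Under these conditions, such a library exists for every $N\ge3$.*

Condition (i) places the response probabilities of one ranking on an algebraic surface. Condition (ii) prevents another ranking from lying on the same surface. The logistic link satisfies (i) and fails (ii). The links $\phi_\theta$ with $\theta<1$ and the link $t/(1+|t|)$ satisfy both, because the limits of their extensions $f$ at $\pm\infty$ are not opposite. The proof is in Appendix A.5.

**Implication and scope.** These links are uniformly dense among all links. Write $\phi(t)=\phi(\infty)\{1-B(e^{-t})\}$ for $t\ge0$, and replace $B$ by its Bernstein polynomials. Each approximation is a link satisfying (i). It satisfies (ii) because its extension is bounded at $+\infty$ and unbounded at $-\infty$. The necessity of (i) and (ii) is asserted only for three stimuli.

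## 6 Unknown and Evaluator-Specific Links

Additional stimuli allow us to eliminate the parameters of the link. Say that a link has *tail order* $r$ if

$$1-\phi(t)=h(t):=\sum_sp_s(t)e^{-\lambda_st}\qquad(t\ge0), \tag{7}$$

where the $\lambda_s$ are distinct with positive real parts, the $p_s$ are nonzero polynomials, and $\sum_s(\deg p_s+1)=r$. The Laplace link has order one. A mixture of $r$ distinct Laplace scales has order $r$. By the approximation above, finite-order links are dense among links with $\phi(\infty)=1$.

Each evaluator may now have a different link. Set $S_{ij}=1-m_{ij}$ and $S_{ii}=1$. For disjoint $r$-element sets $I,J$ and an item $k$ outside both, define

$$H_{I,k,J}=\det(S_{ij})_{i\in I\cup\{k\},\ j\in J\cup\{k\}},\qquad W_\pi^{(r)}=\sum H_{I,k,J}^2. \tag{8}$$

The sum runs over all choices in which $\pi$ places $I$ before $k$ and $k$ before $J$. Let $\mathcal C_\pi^{(r)}$ be the set of vectors that follow $\pi$, except that the first $r$ items may be reordered among themselves, and likewise the last $r$.

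**Theorem 6.1 (A certificate without link parameters).** *Let $N\ge2r+1$. The mean of $W_\pi^{(r)}$ is observable from $\mathfrak B_{2r+2}$.*

*(a) If all tail orders are at most $r$ and $V\in\mathcal C_\pi^{(r)}$ almost surely, then $\mathbb EW_\pi^{(r)}=0$.*

*(b) Suppose all tail orders equal $r$ and $V$ has a density conditional on the link. Then $\mathbb EW_\pi^{(r)}=0$ implies $V\in\mathcal C_\pi^{(r)}$ almost surely.*

Along the correct order, the matrix in (8) has rank at most $r$. Any item on the wrong side of $k$ generically raises its rank (Appendix A.6).

**Implication and scope.** The analyst supplies only $r$. A positive value of $\min_\pi\mathbb EW_\pi^{(r)}$ excludes a shared ranking under every assignment of links of order at most $r$. Under (b), it detects every disagreement other than reorderings within a common top $r$ and a common bottom $r$. For $r=1$ there is no exception.

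## 7 Related Work

Anonymous (2026) is the closest work. It formulates the shared-order problem and proves camouflage for the logistic link, building on Haberman (2005). Lemma A.1 is a form of their interior-point argument, and Proposition 5.1 is a direct adaptation. Our results show that their conclusion reverses for other links, including links arbitrarily close to logistic.

The Laplace identity $R_0=0$ is the composition rule of Dawkins (1969). Yellott (1977) compares this model with the normal and logistic models, and Latta (1979) develops composition rules in general. These rules concern one decision maker. We use their failure on incorrect orders to test an arbitrary mixture. The low rank in Theorem 6.1(a) is the familiar semiseparable structure of exponential kernels (see Vandebril et al., 2008). Certification requires the converse in part (b).

Link-dependent identification also occurs in binary panels (Chamberlain, 2010). Bonhomme (2012) develops moment restrictions that eliminate individual effects, and Davezies et al. (2023) obtain determinant restrictions for generalized logistic links with unknown weights. Those restrictions hold for every individual effect and identify a common slope. Ours must hold on one ordering cone and fail, without cancellation, outside it. This requirement excludes all analytic links.

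For heterogeneous logistic preferences, Chidambaram et al. (2026) obtain identification from ternary feedback under a linear-reward model. Aiyer & Shao (2026) show that ranking by average utility at gap $\Delta$ needs a repetition budget of $\Theta(\log(1/\Delta))$. We study agreement between individual rankings, and our maximum session length stays fixed as the signal shrinks.

## 8 Implications, Limitations, and Conclusion

**What follows for preference learning.** The choice of link affects whether agreement is testable at all. Two nearly identical response curves can give opposite identification results, and Theorem 4.1 quantifies the sample size needed to benefit from the difference.

**Scope of the guarantees.** We assume conditional independence and make no claim about which link describes human or model judges. A misspecified link can cause false rejection. The Laplace certificate does have one-sided robustness. If $h=1-\phi$ is log-convex on $[0,\infty)$, then $R_0=h(x+y)-h(x)h(y)\ge0$ on the correct order, so $W_\pi\le0$ there. Classifying the links that permit certification on larger stimulus sets remains open.

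Finite linked feedback can certify every three-level disagreement when the noise has a suitable order-dependent composition rule. Four comparisons are the least that any link requires, and the Laplace link attains this minimum.

## A Proofs

We begin with the matching lemma used in the impossibility statements. Table 1 lists the main step for each theorem.

Table 1: Main proof steps.

| Result | Main step |
|---|---|
| Theorem 3.1 | Evaluate the residual on all six orders of a triple. |
| Theorem 3.2 | Exclude nonnegative cubics, then tilt a Gaussian law. |
| Theorem 4.1 | Interpolate on a null grid and cancel the residual. |
| Theorem 5.2 | Compare parametrizations of an algebraic surface. |
| Theorem 6.1 | Separate the exponential frequencies in each row. |

### A.1 A matching lemma

**Lemma A.1.** *Let $F_0$ be a population with support $\mathcal S$. Suppose a population $\nu$ satisfies $\mathbb E_\nu P(m(V))=0$ for every polynomial $P$ of degree at most $\ell$ that vanishes on $m(\mathcal S)$. For all sufficiently small $\rho>0$, the mixture $(1-\rho)F_0+\rho\nu$ has the same $\mathfrak B_\ell$ laws as a population supported on $\mathcal S$.*

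*Proof.* Let $M(v)$ list the monomials in $m(v)$ of degree at most $\ell$. The point $\mathbb E_{F_0}M$ lies in the relative interior of $\operatorname{conv}M(\mathcal S)$. Otherwise, some affine function would be nonnegative and not identically zero on $M(\mathcal S)$, yet have zero $F_0$-mean. Continuity and the definition of support exclude this.

By hypothesis, $\mathbb E_\nu M$ lies in the affine hull of $M(\mathcal S)$. The moment vector of the mixture therefore lies in $\operatorname{conv}M(\mathcal S)$ for small $\rho$. ∎

*Proof of Proposition 5.1.* Let $\nu$ be standard Gaussian and let $F_0$ be $\nu$ conditioned on $\mathcal C_{\rm id}$. If $P\circ m$ vanishes on this cone, analyticity makes it vanish everywhere. Lemma A.1 applies. The mixture is diffuse and has full support, so it is disagreeing. ∎

For the two-level exception, take a nonempty proper subset $A$ of the items. Let $F_0$ be the law of $t\mathbf 1_A$ with $t$ exponential, and let $\nu$ be the point mass at $-\mathbf 1_A$. On this line, $P\circ m$ is a polynomial in $\phi(t)$. If it vanishes for $t\ge0$, it vanishes for all $t$. Lemma A.1 then applies for every link and every $\ell$.

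### A.2 Proof of the certificate

Differentiating (2) gives $\phi_\theta'(t)=(1+\theta)e^{-|t|}/(1+\theta e^{-|t|})^2$. This derivative is 1-Lipschitz and satisfies

$$\kappa:=e^{-L}/2\le\phi_\theta'(t)\le1\qquad(|t|\le L). \tag{9}$$

**Lemma A.2 (Residual on each order).** *Under $\phi_\theta$, the residual (3) equals $(1-\theta)$ times the following entry.*

| Order | Entry |
|---|---|
| $v_i\ge v_j\ge v_k$ | $0$ |
| $v_j\ge v_i\ge v_k$ | $\lvert X\rvert(Y-Z)$ |
| $v_i\ge v_k\ge v_j$ | $\lvert Y\rvert(X-Z)$ |
| $v_j\ge v_k\ge v_i$ | $Y(\lvert X\rvert+\lvert Z\rvert)$ |
| $v_k\ge v_i\ge v_j$ | $X(\lvert Y\rvert+\lvert Z\rvert)$ |
| $v_k\ge v_j\ge v_i$ | $-2XY$ |

*Proof.* For $x\ge0$ we have $e^{-x}=(1-X)/(1+\theta X)$. Expansion gives

$$(1-Z)(1+\theta X)(1+\theta Y)-(1+\theta Z)(1-X)(1-Y)=(1+\theta)R_\theta.$$

The identity $e^{-(x+y)}=e^{-x}e^{-y}$ therefore proves the first row.

Next write $R_\theta=\Lambda_{ijk}-(1-\theta)XY$, where

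$$\Lambda_{ijk}=m_{ij}+m_{jk}+m_{ki}+\theta m_{ij}m_{jk}m_{ki}.$$

This expression is alternating in $(i,j,k)$. Let $(a,b,c)$ list the triple in decreasing utility, and let $\sigma$ be the sign of that permutation. The first row gives $\Lambda_{abc}=(1-\theta)m_{ab}m_{bc}$. Hence

$$R_\theta=(1-\theta)(\sigma m_{ab}m_{bc}-XY).$$

In the remaining five rows, $\sigma m_{ab}m_{bc}$ equals $XZ$, $YZ$, $-YZ$, $-XZ$ and $-XY$, respectively. ∎

*Proof of Theorem 3.1.* In the four middle rows, $XY\le0\le R_\theta$. In the last row, $R_\theta\le0\le XY$. Thus every summand of $W_\pi$ is nonnegative, and all vanish on $\mathcal C_\pi$.

Put $g=\min(|x|,|y|)$. By (9), $|X|,|Y|\ge\kappa g$. In the second row $Y-Z\ge\kappa|x|$, and in the third $X-Z\ge\kappa|y|$. Each of the last five rows therefore has $|R_\theta|\ge(1-\theta)\kappa^2g^2$. This proves (5).

Suppose $g_\pi(v)=0$ and $v$ has at least three distinct values. Split $(v_{\pi(1)},\dots,v_{\pi(N)})$ into maximal runs of equal consecutive values. There are at least three runs. Choose one item from each of any three consecutive runs. Both gaps are nonzero, so $g_\pi(v)=0$ forces both to be positive. Every step between runs is consequently downward, and $v\in\mathcal C_\pi$.

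For a three-level population, it follows that $\mathbb EW_\pi=0$ exactly when $V\in\mathcal C_\pi$ almost surely. Every null population has $\mathbb EW_\pi=0$ for some $\pi$. Finally, $W_\pi$ has degree at most five in $m$, and degree four when $\theta=0$. ∎

### A.3 Proof of the three-comparison obstruction

**Lemma A.3 (No nonnegative cubic).** *Fix any link. Let $P$ have degree at most three, and put $u(x,y)=P(\phi(x),\phi(y),\phi(x+y))$. If $u\ge0$ on $\mathbb R^2$ and $u=0$ on $[0,\infty)^2$, then $u\equiv0$.*

*Proof.* For analytic $\phi$ this is the identity theorem. Assume $\phi$ is not analytic.

The polynomial $P(0,Y,Y)$ vanishes on an interval, hence identically. Every point $(0,y)$ is therefore a minimum of $u$. Differentiating in $x$ gives

$$\phi'(0)P_X(0,Y,Y)+\phi'(y)P_Z(0,Y,Y)=0,\qquad Y=\phi(y),\quad y\in\mathbb R.$$

Suppose $P_Z(0,Y,Y)\not\equiv0$. Then $\phi'=q(\phi)$ outside a finite set, for a rational function $q$. Continuity of $\phi'$ shows that $q$ has no pole in $\phi(\mathbb R)$ and that the equation holds everywhere. A solution of an analytic differential equation is analytic, a contradiction.

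Thus $P_Z$ and $P_X$ vanish on the line $(0,Y,Y)$. Differentiating along the line shows that $P_Y$ does too. The same argument applies to the line $(X,0,X)$.

Put $U=Z-X-Y$ and write

$$P=P_0(X,Y)+UP_1(X,Y)+U^2P_2(X,Y,U),$$

with degrees at most three, two and one. The two lines are $X=U=0$ and $Y=U=0$. Since $P$ and its gradient vanish on both, $X^2Y^2$ divides $P_0$ and $XY$ divides $P_1$. Hence $P_0=0$ and $P_1=cXY$.

On $y=-x$ we have $U=0$, so these points also minimize $u$. Differentiating in $x$ there yields

$$c\,\phi(x)^2\{\phi'(0)-\phi'(x)\}=0.$$

Because $\phi$ is bounded and strictly increasing, $\phi'$ is not constant. So $c=0$ and $P=U^2P_2$.

As $x,y\to\infty$, $U\to-\phi(\infty)\ne0$. For all large $x,y$, the equation $u=0$ thus says

$$P_2=a_0+a_1\phi(x)+a_2\phi(y)+a_3\phi(x+y)=0.$$

Letting $y\to\infty$ gives $a_1=0$, and symmetrically $a_2=0$. Strict monotonicity then gives $a_3=a_0=0$. ∎

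*Proof of Theorem 3.2.* First take $N=3$. Let $\mathcal V$ be the finite-dimensional space of functions $P\circ m$, with $\deg P\le3$, that vanish on $\mathcal C_{\rm id}$. Its members are bounded and continuous. By Lemma A.3 applied to $-u$, each nonzero $u\in\mathcal V$ takes a positive value.

Let $\nu_0$ be standard Gaussian. Compactness of the unit sphere of $\mathcal V$ gives $c>0$ such that

$$\int e^u\,d\nu_0\ge\int u_+\,d\nu_0\ge c\|u\|_\infty\qquad(u\in\mathcal V).$$

The left side therefore has a minimizer $u_*$. Its first-order conditions say that the probability law $\nu\propto e^{u_*}\nu_0$ gives mean zero to every member of $\mathcal V$.

Apply Lemma A.1 with $F_0$ equal to $\nu_0$ conditioned on $\mathcal C_{\rm id}$. The resulting mixture has an everywhere positive density and the same $\mathfrak B_3$ laws as a null population.

For $N>3$, map both populations by $v\mapsto(v_1,v_2,v_3,\dots,v_3)$. Every response mean is then zero or one of $\pm X,\pm Y,\pm Z$, so the laws still agree. The first population remains three-level and disagreeing, and the second remains in the null. ∎

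### A.4 Matching detection bounds

*Proof of Theorem 4.1, upper bounds.* In (a), assign each evaluator a uniformly chosen bundle from $\mathfrak B_\ell$. A product of signed answers is unbiased for the corresponding monomial in $m$. Inverse-probability weighting gives statistics $T_\pi$ with $\mathbb ET_\pi=\mathbb EW_\pi$ and $|T_\pi|\le B$, where $B$ is independent of $\theta$. By (5), $\mathbb ET_\pi\ge(1-\theta)\kappa^4\gamma_4^4$ for every $\pi$ on $\mathcal Q_L$.

In (b), give every evaluator the triangle. For $\pi=(j,j',3)$, let $T_\pi$ be (3) with the signed answers substituted for $X,Y,Z$. Its mean vanishes on $\mathcal C_\pi$. At an alternative, the first two rows of Lemma A.2 give

$$\mathbb ET_\pi\ge(1-\theta)\kappa^2\,\mathbb E(V_{j'}-V_j)_+^2.$$

Any other $\pi$ puts item 3 before some $j\in\{1,2\}$. Use $T_\pi=D_{j3}$, whose mean is nonpositive on $\mathcal C_\pi$. At an alternative,

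$$m_{j3}\ge\kappa(V_j-V_3)\ge\kappa(V_j-V_{j'})_+^2/L.$$

In both settings, some $\mathbb ET_\pi$ is nonpositive under the null, while all are at least $c(1-\theta)\gamma_p^p$ at an alternative. With $B$ a common bound on the statistics, reject when

$$\min_\pi\overline T_\pi>B\sqrt{2\log(1/\alpha)/K}.$$

Hoeffding's inequality gives level $\alpha$. Together with a union bound over $\pi$, it gives power $1-\beta$ once $(1-\theta)\gamma_p^p\ge C/\sqrt K$. ∎

For the lower bounds, put

$$v(x,y)=(x+y,y,0,\dots,0),\qquad a=\min(L,1)/2,\qquad\Omega=[-a,a]^2.$$

We identify laws on $\Omega$ with populations through $v(x,y)$. They all belong to $\mathcal Q_L$. Set $t_s=as/(2\ell+1)$ for $1\le s\le2\ell+1$, and let $F_0$ be uniform on the grid $(t_s,t_{s'})$. All constants below are uniform in $\theta$.

**Lemma A.4 (Matching up to the residual).** *There is a constant $\rho\in(0,1/2]$ with the following property. For every law $\nu$ on $\Omega$, there is a null population $F$ on the grid such that each cell of $Q=(1-\rho)F_0+\rho\nu$ differs from that of $F$ by*

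$$\rho\,\mathbb E_\nu[R_\theta G(x,y)].$$

*The function $G$ depends only on the cell and $\theta$. It is uniformly bounded and has a uniformly Lipschitz gradient.*

*Proof.* A conditional cell probability is a polynomial $P(X,Y,Z)$ of degree at most $\ell$. On $\Omega$ we have $|X|,|Y|\le1/2$. Define

$$Z_\theta=\frac{X+Y-(1-\theta)XY}{1+\theta XY},\qquad\text{so that}\qquad R_\theta=(1+\theta XY)(Z_\theta-Z).$$

Taking a divided difference in the last argument gives

$$P(X,Y,Z)=P(X,Y,Z_\theta)+R_\theta G. \tag{10}$$

Here $G$ is a polynomial in $(\theta,X,Y,Z)$ divided by a power of $1+\theta XY\ge3/4$. Its stated regularity follows because $\phi_\theta'$ is bounded and 1-Lipschitz.

The function $(1+\theta XY)^\ell P(X,Y,Z_\theta)$ is a polynomial of degree at most $2\ell$ in each of $X,Y$. Let $\mathsf L_s$ be the Lagrange polynomials for the nodes $X_s=\phi_\theta(t_s)$, and put

$$\omega_{ss'}(x,y)=\mathsf L_s(X)\mathsf L_{s'}(Y)\left(\frac{1+\theta X_sX_{s'}}{1+\theta XY}\right)^{\ell}.$$

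At grid points $Z_\theta=Z$. Interpolation therefore gives

$$P(X,Y,Z_\theta)=\sum_{s,s'}\omega_{ss'}(x,y)\,P\big(X_s,X_{s'},\phi_\theta(t_s+t_{s'})\big).$$

The weights sum to one, as the case $P=1$ shows. They are uniformly bounded because (9) keeps the nodes apart. For a sufficiently small constant $\rho$, the measure

$$F=(1-\rho)F_0+\rho\sum_{s,s'}\mathbb E_\nu[\omega_{ss'}]\,\delta_{(t_s,t_{s'})}$$

is a probability law in the null. Equation (10) gives the cell difference. ∎

*Proof of Theorem 4.1, lower bounds.* Let $0<\varepsilon\le t_1$. In (a), support $\nu$ on

$$(-3\varepsilon,\varepsilon),\qquad(\varepsilon,-3\varepsilon),\qquad(-\varepsilon,-\varepsilon).$$

By Lemma A.2 and (9), the residuals at these points are $R_+,R_+,-R_-$, where $0<R_\pm\le5(1-\theta)\varepsilon^2$. Give them weights proportional to $R_-,R_-,2R_+$. Since the third point is the midpoint of the first two,

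$$\mathbb E_\nu R_\theta=\mathbb E_\nu[xR_\theta]=\mathbb E_\nu[yR_\theta]=0.$$

On these points, $G$ differs from an affine function by $O(\varepsilon^2)$. Every cell difference is consequently $O((1-\theta)\varepsilon^4)$.

If $\pi$ lists items $1,2,3$ in that order, then $g_\pi\ge\varepsilon$ on the support of $\nu$. Otherwise $g_\pi\ge t_1$ on the grid. Hence $\gamma_4(Q)\ge\rho^{1/4}\varepsilon$.

In (b), take $\nu=\delta_{(-\varepsilon,2\varepsilon)}$. Every evaluator in $Q$ ranks item 3 last, and $\gamma_2(Q)\ge\rho^{1/2}\varepsilon$. Every cell difference is $O((1-\theta)\varepsilon^2)$.

All cells of $F$ are at least $(2e)^{-\ell}$. Conditional on earlier evaluators and the design's random seed, a session has at most $2^\ell$ transcripts, each with a cell probability. Bounding KL by chi-square gives at most $C(1-\theta)^2\varepsilon^{2p}$ per evaluator. By the chain rule and Pinsker's inequality, the two full data laws have total variation at most

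$$C'(1-\theta)\sqrt K\,\varepsilon^p.$$

Choose $\varepsilon$ to be a small constant multiple of $\min(1,\varepsilon_{K,\theta})$. The total variation is then below $1-\alpha-\beta$, which excludes the requested size and power. ∎

### A.5 Proof of the classification

We use Weierstrass's theorem in the following form (Prasolov & Solovyev, 1997, Chapter 2). *If $f$ is meromorphic on $\mathbb C$ and $P(f(x),f(y),f(x+y))\equiv0$ for a nonzero polynomial $P$, then $f$ is rational, is a rational function of $e^{ct}$ for some complex $c\ne0$, or is elliptic.*

Write $\check f(t)=-f(-t)$, so that $\phi=\check f$ on the negative half-line. Condition (ii) says exactly that $\check f$ is not a translate of $f$.

*Proof of Theorem 5.2, necessity.* Suppose some finite library certifies every diffuse disagreeing population. Lemma A.1, with the Gaussian laws used for Proposition 5.1, shows that a nonzero polynomial vanishes on $m(\mathcal C_{\rm id})$. Analytic continuation gives the hypothesis of Weierstrass's theorem.

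The function $f$ is real on the real axis, so its periods are closed under conjugation. If $\omega$ is a period, so is $2\operatorname{Re}\omega$. Strict monotonicity on $[0,\infty)$ forces $\operatorname{Re}\omega=0$. This excludes the elliptic case and makes $c$ real in the exponential case, proving (i).

If (ii) fails, write $\check f=f(\cdot+a)$. On the open set $x<0<y$, $x+y<0$, we have

$$(X,Y,Z)=\big(f(x+a),f(y),f(x+a+y)\big).$$

By continuation, every polynomial vanishing on $m(\mathcal C_{\rm id})$ also vanishes here. Apply Lemma A.1 with the same $F_0$ and a diffuse $\nu$ on this set. For every $\ell$, it gives an uncertified diffuse disagreeing population, a contradiction. ∎

*Proof of Theorem 5.2, sufficiency.* For $\mathbf f=(f_1,f_2,f_3)\in\{f,\check f\}^3$, put

$$\Phi_{\mathbf f}(x,y)=\big(f_1(x),f_2(y),f_3(x+y)\big),\qquad(x,y)\in\mathbb C^2.$$

By (i), this map is rational in $(x,y)$ or in $(e^{-cx},e^{-cy})$. Its first two coordinates are algebraically independent. The Zariski closure of its image is thus an irreducible surface $\Sigma_{\mathbf f}$. By Chevalley's theorem, the image contains a nonempty Zariski-open subset of that surface. Let $P$ be an irreducible polynomial defining $\Sigma=\Sigma_{(f,f,f)}$.

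On each of the five incorrect strict orders, $(X,Y,Z)=\Phi_{\mathbf f}(x,y)$ for a triple containing $\check f$. Moreover $f_3\in\{f_1,f_2\}$, because $x+y$ has the sign of $x$ or of $y$.

Suppose $P(X,Y,Z)$ vanishes on a subset of positive measure of one such order. Then $P\circ\Phi_{\mathbf f}\equiv0$, so $\Sigma_{\mathbf f}=\Sigma$. By (i), $f$ and $\check f$ have finitely many critical values. Choose a smooth point of $\Sigma$ in both images with no coordinate equal to a critical value. Near chosen preimages, both maps are holomorphic charts for $\Sigma$. Hence, locally,

$$\Phi_{\mathbf f}(x,y)=\big(f(A),f(B),f(A+B)\big)$$

for holomorphic functions $A,B$.

Local injectivity of $f$ shows that $A$ depends only on $x$, $B$ only on $y$, and $A+B$ only on $x+y$. Therefore $A'(x)=B'(y)=\lambda$ for a constant $\lambda\ne0$. By continuation, there are constants $a,b$ with

$$f_1(t)=f(\lambda t+a),\qquad f_2(t)=f(\lambda t+b),\qquad f_3(t)=f(\lambda t+a+b).$$

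Assume $f_3=f_2$, the other case being symmetric. Then $f(\cdot+a)=f$, so $f_1(t)=f(\lambda t)$. Since $f_1'(0)=f'(0)\ne0$, we obtain $\lambda=1$. All three functions are translates of $f$. One of them is $\check f$, contradicting (ii).

On real arguments, $|P|^2$ is a nonnegative real polynomial. It vanishes on the correct order and is positive almost everywhere else. Its sum over the triples listed by $\pi$ vanishes on $\mathcal C_\pi$ and is positive almost everywhere outside it. Thus $\mathfrak B_{2\deg P}$ certifies every diffuse disagreeing population, for every $N\ge3$. ∎

### A.6 Proof of the determinant certificate

**Lemma A.5.** *If the tail order is at most $r$ and $v_i\ge v_k\ge v_j$ for all $i\in I$ and $j\in J$, then $H_{I,k,J}=0$. If the tail order equals $r$, then $H_{I,k,J}\ne0$ for almost every $v$ that violates these inequalities.*

*Proof.* As $x$ ranges over any open interval, the functions $y\mapsto h(x-y)$ span

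$$\mathcal H=\operatorname{span}_{\mathbb C}\{y^ne^{\lambda_sy}:0\le n\le\deg p_s\},$$

whose dimension is the tail order. Under the stated inequalities, every matrix entry is $h(v_i-v_j)$, including $S_{kk}=h(0)=1$. The matrix has rank at most $r$, proving the first claim.

Now let the tail order be $r$, and fix a strict order of the $2r+1$ items that violates the inequalities. The determinant is analytic on this open cone, so it suffices to show that it is not identically zero. Replacing $v$ by $-v$ transposes $S$ and exchanges the roles of $I$ and $J$. We may therefore assume that some $i_0\in I$ lies below $k$.

Introduce the $(r+1)$-dimensional space

$$\mathcal H'=\operatorname{span}_{\mathbb C}\big(\{1\}\cup\{y^ne^{-\lambda_sy}:0\le n\le\deg p_s\}\big).$$

Fix the $r+1$ column utilities generically in their prescribed order. Evaluation of $\mathcal H$ at any $r$ of them, and of $\mathcal H'$ at all of them, is then onto. Indeed, an evaluation determinant of linearly independent analytic functions is a nonzero analytic function. Let the utilities $v_i$, $i\in I$, vary independently in small intervals that preserve the order.

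For $i\in I$, let $A_i$ be the columns below $i$ and $B_i$ the columns above it. The entries in row $i$ are

$$h(v_i-v_j)\quad(j\in A_i),\qquad 2-h(v_j-v_i)\quad(j\in B_i).$$

As functions of $v_i$, the first group has exponents $-\lambda_s$, while the second has exponents $0$ and $\lambda_s$. These exponents are all distinct. Linear independence of exponential monomials shows that the complex span of the possible rows is

$$E_i=\mathcal H|_{A_i}\oplus\mathcal H'|_{B_i}.$$

If $B_i$ is nonempty, then $|A_i|\le r$ and $E_i=\mathbb C^{r+1}$. Otherwise $\dim E_i=r$. In particular, $E_{i_0}=\mathbb C^{r+1}$.

If the determinant vanished identically, multilinearity would make it vanish for every choice of rows from the spaces $E_i$. Start with row $k$, which is fixed and nonzero. For each $i\in I\setminus\{i_0\}$, choose a vector in $E_i$ outside the span of the earlier rows. This is possible because that span has dimension at most $r-1$. Complete a basis using $E_{i_0}$. The resulting determinant is nonzero, a contradiction. ∎

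*Proof of Theorem 6.1.* Each squared determinant has degree at most $2r+2$ in $m$, which gives observability. As $(I,k,J)$ ranges over the choices in (8), $k$ occupies every position from $r+1$ to $N-r$. Every earlier item occurs in some $I$, and every later item in some $J$. Taken together, the inequalities of Lemma A.5 thus define $\mathcal C_\pi^{(r)}$.

The first claim of the lemma proves (a). By the second, for each link of order $r$, the nonnegative function $W_\pi^{(r)}$ is positive almost everywhere outside $\mathcal C_\pi^{(r)}$. Conditioning on the link proves (b). ∎
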